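\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\err}{\mathop{\bf err}}
\newcommand{\Ex}{\mathop{\bf E{}}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Matrix-Free Equilibration at Any Scale\\ and in Any $\ell_p$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many products with $A$ and
$A^T$ are needed to equilibrate a matrix $A\in\reals^{n\times n}$ in the
$\ell_p$-norm, with relative error $\epsilon$ in every row and column.
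The number is $\min\{n,\epsilon^{-2}\}$ for $1\le p\le 2$, and
$\min\{n,n^{1-2/p}\epsilon^{-2}\}$ for $p>2$.
The upper bound covers every matrix that can be equilibrated and does not
depend on how its rows and columns were scaled. The ratio $\rho$ of the
largest to the smallest nonzero entry enters only through a power of
$\log\log\rho$. The method combines stochastic gradient descent with
continuation in the exponent $p$, starting near $p=0$.
The lower bound holds for all adaptive randomized methods.
It shows that $\ell_\infty$-norm equilibration takes nearly as many
products as reading the whole matrix.
\end{abstract}

\section{Matrix-free equilibration}

A matrix is equilibrated in the $\ell_p$-norm if its rows share a common
$\ell_p$-norm and so do its columns. For $A\in\reals^{m\times n}$ we look for
positive diagonal $D$ and $E$ such that $DAE$ has this property, up to a
small relative error in each row and column. We assume that $A$ is available
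only through the products $x\mapsto Ax$ and $y\mapsto A^Ty$, and we count
these products. All arithmetic is exact.

Solvers use equilibration to undo a poor choice of units before they start
iterating. They use several norms for this purpose: the $\ell_1$-norm appears
in the preconditioner of Pock and Chambolle \cite{PC11}, the $\ell_2$-norm in
matrix-free cone solvers \cite{DB17}, and the $\ell_\infty$-norm in the method
of Ruiz \cite{Rui01}. Since the point is to repair badly scaled matrices, the
cost should depend as little as possible on how bad the scaling is. We measure
this by a number $M$ such that the required entries of $D$ and $E$ lie in
$[e^{-M},e^M]$.

Bradley and Murray \cite{BM11} proposed a matrix-free heuristic for $p=2$.
Diamond and Boyd \cite{DB17}, whose paper is our starting point, applied
stochastic gradient descent to a regularized version of the same problem and
proved an $O(1/t)$ rate for its objective. Their constant grows with the
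dimension and contains the factor $e^{8M}$, although tens of iterations
sufficed in their experiments.

Much more is known when the entries of $A$ can be read. The standard bounds
for the Sinkhorn-Knopp iteration \cite{SK67,AWR17,DGK18} and for the
box-constrained Newton method \cite{CMTV17} are linear in $M$, or in the
logarithm of the range of the entries. Running Sinkhorn-Knopp with estimated
norms would inherit this dependence. Methods based on matchings \cite{LSW00}
or network flows \cite{CKL22} avoid it, but work with the individual entries.

In this paper we give a matrix-free method that reaches error $\epsilon$ in
every row and column with
\begin{equation}\label{e-main}
(m+n)^{\chi}\,\epsilon^{-2}(\log M)^3,
\qquad \chi=\max\{0,\,1-2/p\},
\end{equation}
products, up to factors polylogarithmic in $m+n$, $1/\epsilon$, and $\log M$
(\S\ref{s-method}). The cost is thus doubly logarithmic in the range of the
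scaling. A preprocessing step makes it independent of the initial scaling
altogether (\S\ref{s-invariant}). In \S\ref{s-lower} we show that no method
can improve the dependence on the dimension or on $\epsilon$ by more than
logarithmic factors, until it becomes cheaper to read the matrix column by
column. The results are theoretical, and the constants are far from practical.

The main idea is to equilibrate in the $\ell_q$-norm for a tiny $q$, where
every matrix looks well scaled, and then to double $q$ until it reaches $p$.
This is a matrix-free form of the annealing heuristic for Sinkhorn's
iteration \cite{KY94,Sch19}. We prove that each doubling is cheap by a level
set argument, of the kind used for approximate matchings in \cite{AZM18}.
We also use recursive regularization \cite{All18} and norm estimators from
the streaming literature \cite{Ind06,Li08,AKO11,Gan15}. The threshold $p=2$
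and the exponent $1-2/p$ are familiar there, for estimating the norm of one
vector \cite{BJKS04,IW05}. Those lower bounds do not apply directly here,
since one product with $A^T$ reveals a whole row. For other results that count
products, see \cite{SWYZ21,DEM26}.

\section{Equilibration via continuation}

\subsection{Loads and error}

Let $d=m+n$. We prescribe the $p$th powers of the row and column norms as a
vector $b=(r,c)\in(0,1]^d$, and set $N=d/\min_k b_k$. Ordinary equilibration
with $m\ge n$ has $r=(n/m)\ones$, $c=\ones$, and $N\le d^2$.
The \emph{loads} and the \emph{error} of a nonnegative matrix $X$ are
\[
\ell(X)=\diag(b)^{-1}\begin{bmatrix}X\ones\\X^T\ones\end{bmatrix},
\qquad \err(X)=\|\ell(X)-\ones\|_\infty .
\]
The goal is to make $\err(|DAE|^p)$ small, where absolute values and powers
of matrices are taken entrywise.

For an exponent $q>0$ and $z=(u,v)\in\reals^d$ we write
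\[
X_q(z)_{ij}=|A_{ij}|^qe^{u_i+v_j},\qquad \ell_q(z)=\ell(X_q(z)).
\]
Thus $X_q(z)=|DAE|^q$ with $D=\diag(e^{u/q})$ and $E=\diag(e^{v/q})$.
Doubling both $q$ and $z$ leaves $D$ and $E$ unchanged and squares the entries
of $X_q(z)$. Constants in $O(\cdot)$ may depend on $p$, and on nothing else.

\subsection{Regularization around an anchor}

Given an anchor $a\in\reals^d$ and $\gamma>0$, consider the problem
\begin{equation}\label{e-reg}
\begin{array}{ll}
\mbox{minimize} & \ones^TX_q(z)\ones-b^Tz+(\gamma/2)\sum_{k=1}^d b_k(z_k-a_k)^2 .
\end{array}
\end{equation}
For $q=2$ and $a=0$ this is essentially the problem in \cite{DB17}.
The objective is strongly convex, and the solution $y$ is the unique zero of
the scaled gradient
\[
F(z)=\ell_q(z)-\ones+\gamma(z-a).
\]
In particular $\err(X_q(y))=\gamma\|y-a\|_\infty$.

To control every row and column, we use the fact that a gradient step
contracts all of the norms
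$\|x\|_{b,s}=(\sum_kb_k|x_k|^s/\sum_kb_k)^{1/s}$, $s\ge1$.

\begin{lemma}\label{l-contract}
For all $z$ and $z'$ we have
$\|F(z)-F(z')\|_\infty\ge\gamma\|z-z'\|_\infty$.
If the loads at $z$ and $z'$ are at most $\lambda$, and
$0<\eta\le1/(\lambda+\gamma)$, then
\[
\|z-z'-\eta(F(z)-F(z'))\|_{b,s}\le(1-\eta\gamma)\|z-z'\|_{b,s}.
\]
\end{lemma}

\begin{proof}
Let $x=z-z'$, and let $X$ be the average of $X_q$ over the segment from $z'$
to $z$. Then $F(z)-F(z')=(J+\gamma I)x$, where
\[
J=\diag(b)^{-1}
\begin{bmatrix}\diag(X\ones)&X\\X^T&\diag(X^T\ones)\end{bmatrix}.
\]
Each diagonal entry of $J$ equals the sum of the other entries in its row.
The first claim follows by looking at a coordinate where $|x_k|$ is largest.

By convexity the loads of $X$ are at most $\lambda$, so
$P=I-\eta(J+\gamma I)$ has a nonnegative diagonal. The rows of $|P|$ therefore
sum to $1-\eta\gamma$. Since $b_k|P_{kl}|=b_l|P_{lk}|$, Jensen's inequality
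gives
\[
\sum_kb_k|(Px)_k|^s\le(1-\eta\gamma)^{s-1}\sum_{k,l}b_k|P_{kl}||x_l|^s
=(1-\eta\gamma)^s\sum_lb_l|x_l|^s. \qedhere
\]
\end{proof}

\subsection{Changing the exponent}

Squaring the entries of a nearly equilibrated matrix can change its loads a
great deal. The next theorem shows that problem (\ref{e-reg}) restores them,
with a small additive loss, for a value of $\gamma$ that depends only
logarithmically on the dimension.

\begin{theorem}\label{t-transfer}
Let $0<\delta\le1/8$, $\tau=\delta/(8N)$, and $\Lambda\ge2\log(1/\tau)$.
Let $B$ be a nonnegative matrix with $\err(B)\le\theta\le1/2$.
Suppose the entries of $C=X_q(a)$ are at most $3$, and that
$C_{ij}\ge e^{-\Lambda}$ whenever $B_{ij}\ge\tau$.
If $\gamma\le\delta^2/(10\Lambda^2)$, the solution $y$ of problem
(\ref{e-reg}) satisfies
\[
\err(X_q(y))=\gamma\|y-a\|_\infty\le\theta+\delta .
\]
\end{theorem}

\begin{proof}
Write $y-a=(u,v)$ and $X=X_q(y)$. We give row $i$ the height $h_i=u_i$ and
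column $j$ the height $h'_j=-v_j$. Then $X_{ij}=C_{ij}e^{h_i-h'_j}$, row $i$ of
$X$ has load $1-\gamma h_i$, and column $j$ has load $1+\gamma h'_j$. Define
\[
R(t)=\sum_{i:\,h_i\ge t}r_i,\qquad Q(t)=\sum_{j:\,h'_j\ge t}c_j,\qquad
t_0=(\theta+\delta/2)/\gamma .
\]
In any row or column, the entries of size at most $\tau$ contribute at most
$d\tau/\min_kb_k=\delta/8$ to the load.

Let $t\ge t_0+\Lambda$. If $h'_j\ge t$ and $h_i<t-\Lambda$, then
$X_{ij}\le3e^{-\Lambda}\le\tau$. Apart from such entries, the columns of height
at least $t$ get their mass in $X$ from rows of height at least
$t-\Lambda\ge t_0$. Hence
\begin{equation}\label{e-level1}
(1+\theta+3\delta/8)\,Q(t)\le(1-\theta-\delta/2)\,R(t-\Lambda).
\end{equation}

Next let $t\ge0$. A row with $h_i\ge t$ has load at most one, so its entries
satisfy $X_{ij}\le1$. If also $B_{ij}\ge\tau$, then
$e^{-\Lambda}e^{h_i-h'_j}\le1$, and so $h'_j\ge t-\Lambda$. Counting the mass
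of these rows in $B$ gives
\begin{equation}\label{e-level2}
(1-\theta-\delta/8)\,R(t)\le(1+\theta)\,Q(t-\Lambda).
\end{equation}

We combine (\ref{e-level1}) at $t$ with (\ref{e-level2}) at $t-\Lambda$ to
obtain
\[
Q(t-2\Lambda)\ge\frac{1+\theta+3\delta/8}{1+\theta}\,Q(t)\ge(1+\delta/4)\,Q(t),
\qquad t\ge t_0+\Lambda .
\]
Let $k$ be the least integer with $(1+\delta/4)^k>N$. The nonzero values of
$Q$ lie in $[d/N,d]$, so $Q(t_0+2k\Lambda)=0$. By (\ref{e-level2}),
$R(t_0+(2k+1)\Lambda)=0$ as well. Since
$2k+1\le10(\log N)/\delta+3\le5\Lambda/\delta$, every height is at most
\[
t_0+5\Lambda^2/\delta\le(\theta+\delta)/\gamma .
\]
Transposing all matrices negates the heights, which gives the matching lower
bound.
\end{proof}

The coefficient of $\theta$ in Theorem \ref{t-transfer} is exactly one.
The losses from repeated doublings therefore add up, instead of compounding.

\section{Stochastic method}\label{s-method}

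We fix $p\in(0,\infty)$, an accuracy $\epsilon\in(0,1/2]$, and a failure
probability $\omega\in(0,1)$. We set
\[
S=\lceil\log_2\max\{2,pM\}\rceil,\qquad L=C_0\log(NS/(\epsilon\omega)),
\]
where $C_0$ is a sufficiently large absolute constant.

\subsection{Unbiased load estimate}

\paragraph{Admissible estimates.}
Let $W$ be the ratio of a random estimate to the positive number it estimates.
We call the estimate \emph{admissible} if $W$ can be coupled to agree, with
probability at least $1-e^{-L}$, with a random variable that has mean one and
takes values in $[1/2,3/2]$. Such a coupling exists, with failure probability
at most $8\zeta$, whenever
\begin{equation}\label{e-adm}
|\Ex W-1|\le\zeta,\qquad \Ex\left[|W-1|\,;\,|W-1|>1/4\right]\le\zeta .
\end{equation}
To see this, first replace $W$ by $1$ when $|W-1|>1/4$. This happens with
probability at most $4\zeta$ and leaves a bias of at most $2\zeta$.
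Then remove the bias by switching to $1/2$ or to $3/2$ on an independent event
of probability at most $4\zeta$.

\begin{lemma}\label{l-estimate}
Let $0<q\le p$, and suppose $A$ has no zero row or column. Admissible estimates
of all entries of $\ell_q(z)$ can be computed with $O(L)$ products if $q\le2$,
and with $O(d^{1-2/q}L^4)$ products if $q>2$.
\end{lemma}

To prove the lemma it suffices to estimate $\|w\|_q^q$, for a nonzero
$w\in\reals^n$, from inner products $w^Tx$ with random vectors $x$ that do not
depend on $w$. One product $DAEx$ supplies such an inner product for every row,
and the columns are treated in the same way. Both estimators below are
homogeneous in $w$, so in the analysis we take $\|w\|_q=1$.

\paragraph{Exponents up to two.}
We use stable projections \cite{Ind06} with the geometric mean estimator
\cite{Li08}. Let $Z$ have characteristic function $e^{-|t|^q}$, and let
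$x_1,\ldots,x_k$ have independent entries distributed as $Z$. The numbers
$w^Tx_i$ are then independent copies of $Z$. The estimate is
\[
W=\prod_{i=1}^k\frac{|w^Tx_i|^{q/k}}{\Ex|Z|^{q/k}},
\]
which has mean one. The moments of $Z$ are \cite{Li08}
\[
\Ex|Z|^t=(2/\pi)\,\Gamma(1-t/q)\,\Gamma(t)\sin(\pi t/2),\qquad -1<t<q .
\]
Taking $t=\pm q/4$ shows that $V=q\log|Z|$ satisfies $\Ex e^{|V|/4}=O(1)$,
uniformly in $q\in(0,2]$. Hence $0\le\log\Ex e^{t(V-\Ex V)}\le O(t^2)$ for
$|t|\le1/8$. For $k\ge16$ it follows that $\Ex W^2=O(1)$, and that $\log W$ is
within $O(1/k)$ of an average of $k$ independent copies of $V-\Ex V$.
Bernstein's inequality gives $\Prob(|W-1|>1/4)=O(e^{-ck})$ for an absolute
$c>0$. By the Cauchy-Schwarz inequality, (\ref{e-adm}) holds with
$\zeta=e^{-L}/8$ for some $k=O(L)$. Note that the cost does not grow as
$q\to0$.

\paragraph{Exponents above two.}
We combine precision sampling \cite{AKO11} with a Taylor polynomial correction
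in the manner of \cite{Gan15}. The tool is CountSketch \cite{CCF04}. From
$O(kL)$ random linear measurements of $y\in\reals^n$ it returns $\hat y=y+e$,
where with probability at least $1-e^{-3L}$,
\[
\|e\|_\infty\le\|y_{\rm tail}\|_2/\sqrt k .
\]
Here $y_{\rm tail}$ is $y$ without its $k$ largest entries in magnitude.
With independent hashes and signs, $e_j$ is a median of randomly signed sums
of the other entries of $y$. So $e_j$ does not depend on $y_j$, and its
distribution given $y$ is symmetric.

We apply this to $y_j=w_jU_j^{-1/q}$, with the $U_j$ independent and uniform on
$(0,1]$. The sum $\sum_j\min\{|y_j|^q,1\}$ has mean
$\sum_j|w_j|^q(1-\log|w_j|^q)\le1+\log n$. By the Chernoff bound it is $O(L)$
with probability at least $1-e^{-3L}$. In that case $O(L)$ entries of $y$
exceed one in magnitude, and by H\"older's inequality the others have squared
$\ell_2$-norm $O(n^{1-2/q}L)$. Thus some $k=O(n^{1-2/q}L)$ gives
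$\|e\|_\infty\le1/4$ with probability at least $1-2e^{-3L}$.

We first compute a threshold. We have $\Prob(\|y\|_\infty>2)\le2^{-q}\le1/4$ and
$\Prob(\|y\|_\infty<3/4)\le\exp(-(4/3)^q)\le1/4$. Let $\lambda$ be four times
the median of $O(L)$ independent copies of $\|\hat y\|_\infty$. Then
$\lambda\in[2,9]$ except with probability $O(e^{-2L})$, and we condition on
such a value.

Now draw a fresh $y$, and independent sketches
$\hat y,\hat y^{(1)},\ldots,\hat y^{(h)}$ of it, with $h=O(L)$. Put
$\sigma_j=\mathop{\rm sign}(\hat y_j)$ and
\[
W_1=\sum_{j:\,|\hat y_j|\ge\lambda}\lambda^q\sum_{i=0}^h\binom qi
\prod_{l=1}^i\frac{\sigma_j(\hat y^{(l)}_j-\hat y_j)}{\lambda}.
\]
The estimate $W$ is the average of $O(L)$ independent copies of $W_1$.
It uses $O(L^2)$ sketches, or $O(n^{1-2/q}L^4)$ inner products.

For the analysis, replace each sketch error that exceeds $1/4$ in magnitude by
zero. This changes $W$ with probability $O(e^{-2L})$, and it preserves the two
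properties of $e_j$ noted above. A selected index now has
$\sigma_j=\mathop{\rm sign}(w_j)$, and each factor in the product is at most
$1/4$ in magnitude. Given $y$ and $\hat y$, these factors are independent with
mean $-\sigma_je_j/\lambda$. By the binomial series, the term for $j$ is $O(1)$
and has conditional mean
\[
(\lambda-\sigma_je_j)^q+O(4^{-h}).
\]
Given $e_j$, index $j$ is selected exactly when
$|y_j|\ge\lambda-\mathop{\rm sign}(w_j)e_j$, which has probability
$|w_j|^q/(\lambda-\mathop{\rm sign}(w_j)e_j)^q$. Summing over $j$ gives
$\Ex W_1=1+O(4^{-h})$.

Finally, $|W_1|$ is at most a constant times the number of $j$ with
$|y_j|\ge1$. This is a sum of independent indicators with total mean one, so
$W_1$ is subexponential with a constant parameter. As before, the Bernstein
and Cauchy-Schwarz inequalities give (\ref{e-adm}), with $\zeta=e^{-2L}$.
Enlarging the constants in the sketch sizes makes the total failure
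probability at most $e^{-L}$. This proves Lemma \ref{l-estimate}.

\subsection{Stochastic gradient with continuation}

\paragraph{Method.}
Algorithm \ref{a-main} has one \emph{phase} for each of the exponents
$2^{-S}p,\ldots,p/2,p$. A phase starts with the small regularization that
Theorem \ref{t-transfer} calls for. Solving that problem accurately from noisy
gradients would be too slow, so we solve it roughly, move the anchor halfway to
the result, double $\gamma$, and repeat, as in \cite{All18}. The parameters are
\[
\delta=\frac{\epsilon}{2(S+1)},\quad
K=\left\lceil\log_2\frac{40L^2}{\delta^2}\right\rceil,\quad
\alpha=\frac{\delta}{2K+5},\quad
\kappa=\frac{\alpha^2}{5000L^2},\quad
T=\left\lceil\frac1\kappa\log\frac{18}{\alpha^2}\right\rceil .
\]

\begin{algorithm}
\caption{Matrix-free $\ell_p$-norm equilibration.}\label{a-main}
\begin{algorithmic}
\Require{$b$, $p$, $M$, $\epsilon$, and $\omega$.}
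\State $q\gets2^{-S}p,\qquad z\gets-(1+(\log N)/2)\ones$.
\For{phase $0,1,\ldots,S$}
  \State $a\gets z$.
  \For{$\gamma=2^{-K},2^{-K+1},\ldots,1$}
    \For{$t=1,\ldots,T$}
      \State Compute a fresh estimate $\hat\ell$ of $\ell_q(z)$ by Lemma \ref{l-estimate}.
      \State $z\gets z-(\kappa/\gamma)\big(\hat\ell-\ones+\gamma(z-a)\big)$.
    \EndFor
    \State $a\gets(a+z)/2$.
  \EndFor
  \State If $q<p$, set $q\gets2q$ and $z\gets2z$.
\EndFor
\Ensure{$D=\diag(e^{u/p})$ and $E=\diag(e^{v/p})$, where $z=(u,v)$.}
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence of the inner loop.}
We analyze an idealized run, in which each estimate is replaced by its coupled
version. Thus $\hat\ell$ has conditional mean $\ell_q(z)$ and lies between
$\ell_q(z)/2$ and $3\ell_q(z)/2$. Its entries may be dependent.

\begin{lemma}\label{l-inner}
Consider one execution of the inner loop, with iterates $z^0,\ldots,z^T$, and
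let $y$ solve problem (\ref{e-reg}). Suppose that $\err(X_q(y))\le1$, that
$\gamma\|z^0-y\|_\infty\le1$, and that the loads at $z^0$ are at most $30$.
With probability at least $1-(T+1)N3^{-L}$, we have
$\gamma\|z^T-y\|_\infty\le\alpha$ and the loads at $z^T$ are at most $30$.
\end{lemma}

\begin{proof}
Since $\gamma\ge\delta^2/(80L^2)$, the step size $\eta=\kappa/\gamma$ is at
most $1/60$. Let $G_t$ be the event that $\gamma\|z^i-y\|_\infty\le4$ for all
$i\le t$.

We claim that on $G_{t-1}$ the loads at $z^0,\ldots,z^t$ are at most $30$.
Consider a step from $z=z^i$ with $i<t$. Since $\gamma\|y-a\|_\infty\le1$, we
have $\gamma\|z-a\|_\infty\le5$. So coordinate $k$ increases by at most
$\eta(6-\ell_k/2)$, where $\ell_k$ is its load, and $\ell_k$ is multiplied by
at most $\exp(\eta(12-\ell_k/2))$. A load above $24$ therefore does not grow,
and any other load stays below $24e^{12\eta}<30$. This proves the claim.

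Let $x^0=z^0-y$. For $t\ge1$ let $x^t=z^t-y$ on $G_{t-1}$, and $x^t=0$
otherwise. On $G_{t-1}$ we have
\[
x^t=\big(x^{t-1}-\eta F(z^{t-1})\big)-\eta\xi^t,
\]
where $\xi^t$ has conditional mean zero and $\|\xi^t\|_\infty\le15$.
Put $\phi_t=(\Ex\|x^t\|_{b,L}^L)^{1/L}$.
We use the inequality \cite{Rio09}
\[
\|X+Y\|_s^2\le\|X\|_s^2+(s-1)\|Y\|_s^2,
\]
valid for $s\ge2$ and real random variables with $\Ex[Y\mid X]=0$, where
$\|X\|_s=(\Ex|X|^s)^{1/s}$. We apply it with $s=L$ to a coordinate of $x^t$
drawn independently with probability proportional to $b$. With
Lemma \ref{l-contract} and $F(y)=0$, this gives
$\phi_t^2\le(1-\kappa)\phi_{t-1}^2+225L\eta^2$. Therefore
\[
\gamma^2\phi_t^2\le e^{-\kappa t}+225L\kappa\le e^{-\kappa t}+\alpha^2/18 .
\]
So $\gamma\phi_t\le4/3$ for all $t$, and $\gamma\phi_T\le\alpha/3$.

Since $\|x\|_\infty^L\le N\|x\|_{b,L}^L$, Markov's inequality bounds by
$N3^{-L}$ the probability of each of the events $\gamma\|x^t\|_\infty>4$,
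$t=1,\ldots,T$, and $\gamma\|x^T\|_\infty>\alpha$. If none occurs, then $G_T$
holds by induction, and both conclusions follow.
\end{proof}

\paragraph{Convergence rate.}
We can now prove the bound (\ref{e-main}). The matrix need not have an exact
equilibration, and the algorithm does not need to know $\theta$.

\begin{theorem}\label{t-main}
Suppose some $D$ and $E$ with diagonal entries in $[e^{-M},e^M]$ achieve
$\err(|DAE|^p)\le\theta$, where $\theta+\epsilon\le1/2$. With probability at
least $1-\omega$, the output of algorithm \ref{a-main} satisfies
$\err(|DAE|^p)\le\theta+\epsilon$. The algorithm takes
$O(\epsilon^{-2}S^3L^6)$ gradient steps. The number of products is
\[
O(\epsilon^{-2}S^3L^7)\quad\mbox{for }p\le2,\qquad
O(d^{1-2/p}\epsilon^{-2}S^3L^{10})\quad\mbox{for }p>2 .
\]
\end{theorem}

\begin{proof}
There are $(S+1)(K+1)T$ steps, and both $K$ and $\log(1/\alpha)$ are $O(L)$.
The counts now follow from Lemma \ref{l-estimate}. The actual and idealized
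runs separate with probability at most $de^{-L}$ per step. For large $C_0$,
these probabilities and those in Lemma \ref{l-inner} sum to at most $\omega$.
We assume that none of these failures occurs, and show by induction that phase
$i$ ends with error at most $\theta+2(i+1)\delta$. For $i=S$ this is the
theorem.

We first check that phase $i$ begins with loads at most $30$, and that
Theorem \ref{t-transfer} applies with $\Lambda=2L$, $\gamma=2^{-K}$, and
$\theta_i=\theta+2i\delta$ in place of $\theta$. Note that $\delta\le1/8$ and
$\tau^2\ge e^{-2L}$.

For $i=0$, let $B=X_p(z^\circ)$ be the scaled matrix in the hypothesis, so
$\|z^\circ\|_\infty\le pM\le2^S$. The starting matrix $C=X_q(a)$ has entries
\[
C_{ij}=B_{ij}^{2^{-S}}\exp\big(-2^{-S}(u^\circ_i+v^\circ_j)-2\big)/N .
\]
The entries of $B$ are at most $3/2$, so $C_{ij}\le3/(2N)$ and the loads of $C$
are at most $3/2$. If $B_{ij}\ge\tau$, then $C_{ij}\ge\tau e^{-4}/N\ge\tau^2$.
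For later phases, let $B$ be the matrix at the end of the previous phase. Then
$C_{ij}=B_{ij}^2$. The entries and loads of $C$ are at most $9/4$, and again
$B_{ij}\ge\tau$ implies $C_{ij}\ge\tau^2$.

So the first regularized solution $y$ of the phase has error
$\gamma\|y-a\|_\infty\le\theta_i+\delta$. Since $z^0=a$, Lemma \ref{l-inner}
applies to the first inner loop.

Now suppose an inner loop ends at $z$ with $\gamma\|z-y\|_\infty\le\alpha$.
The next regularized problem has scaled gradient $F'(x)=F(x)+\gamma(x-z)$;
let $y'$ be its solution. We have $\|F'(y)\|_\infty\le\alpha$, so
Lemma \ref{l-contract} gives $2\gamma\|y'-y\|_\infty\le\alpha$. It follows that
\[
\|\ell_q(y')-\ell_q(y)\|_\infty=\|F'(y)+2\gamma(y'-y)\|_\infty\le2\alpha,
\qquad 2\gamma\|z-y'\|_\infty\le3\alpha\le1 .
\]
Every regularized solution in the phase thus has error at most
$\theta_i+\delta+2K\alpha\le1$, and Lemma \ref{l-inner} applies to each inner
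loop in turn.

The last inner loop has $\gamma=1$, so it ends with $\|z-y\|_\infty\le\alpha$.
The loads at $z$ and $y$ then differ by at most $2(e^{2\alpha}-1)\le5\alpha$.
The phase ends with error at most
$\theta_i+\delta+(2K+5)\alpha=\theta_i+2\delta$, as required.
\end{proof}

\subsection{Independence of the initial scaling}\label{s-invariant}

The parameter $M$ can be replaced by one that is unchanged when the rows and
columns of $A$ are rescaled.

\begin{theorem}\label{t-invariant}
Let $\rho\ge16$ be given such that, after some diagonal scaling, the nonzero
entries of $A$ have magnitudes in $[1/\rho,1]$. Suppose some $D$ and $E$, of any
size, achieve $\err(|DAE|^p)\le\theta$, where $\theta+\epsilon\le1/2$. Then
error $\theta+\epsilon$ can be reached with probability at least $1-\omega$
using
\[
d^{\chi}\,\epsilon^{-2}(\log\log\rho)^3
\left(\log\frac{N\log\log\rho}{\epsilon\omega}\right)^{O(1)}
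\]
products.
\end{theorem}

\begin{proof}
We first find a spanning forest of the bipartite graph of nonzero entries,
together with the values of its entries. This uses sampling and component
merging, as in \cite{AGM12,AL21}. In each round, mark each component of the
current forest with probability $1/2$. For $l=0,\ldots,\lceil\log_2d\rceil$,
keep each marked column with probability $2^{-l}$, and multiply $A$ by two
independent Gaussian vectors $g,g'$ supported on the kept columns. Almost
surely, $((Ag)_i,(Ag')_i)$ is a nonzero multiple of $(g_j,g'_j)\ne0$ exactly
when $A_{ij}$ is the only nonzero kept entry in row $i$. The multiple is then
$A_{ij}$. Do the same with $A^T$, and add the entries found to the forest,
skipping any that close a cycle.

Consider a component with an outgoing edge. With probability $1/4$ it is
unmarked and the other end of that edge is marked. In that case, with constant
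probability, some $l$ isolates an outgoing edge. The expected number of such
components thus falls by a constant factor per round, and
$O(\log^2(d/\omega))$ products complete the forest with probability
$1-\omega/2$.

Scale $A$ to a matrix $A'$ whose forest entries have magnitude one. Let
$A^\circ$ be the scaled matrix in the definition of $\rho$, so
$A'_{ij}=A^\circ_{ij}e^{f_i+f'_j}$ for some $f$ and $f'$. On forest edges
$|f_i+f'_j|\le\log\rho$. In each tree we may take one of these numbers to be
zero, and then all of them are at most $d\log\rho$ in magnitude.

We apply Theorem \ref{t-transfer} to $A^\circ$ with $q=p$, $a=0$, $B=|DAE|^p$,
$\delta=\epsilon/4$, $\Lambda=2\log(1/\tau)+p\log\rho$, and
$\gamma=\delta^2/(10\Lambda^2)$. It gives a point $y$ with error at most
$\theta+\epsilon/4$ and $\|y\|_\infty\le160\Lambda^2/\epsilon^2$. So $A'$ can
be scaled to this error with $M=160\Lambda^2/(p\epsilon^2)+d\log\rho$, for
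which $S=O(\log(N/\epsilon)+\log\log\rho)$. We finish by applying
Theorem \ref{t-main} to $A'$, with accuracy $\epsilon/2$ and failure
probability $\omega/2$.
\end{proof}

For example, take a matrix that can be equilibrated and has integer entries of
polynomial bit length, and multiply its rows and columns by arbitrary unknown
positive numbers. For $p\le2$ and fixed $\epsilon$, a number of products
polylogarithmic in the dimension equilibrates the result. We do not know
whether the dependence on $\log\log\rho$ can be removed entirely.

\section{Lower bounds}\label{s-lower}

In this section $m=n$ and $b=\ones$. A method may be randomized and may choose
each product, with $A$ or with $A^T$, from the results of the earlier ones. We
only ask that it succeed with probability $2/3$ on each matrix whose entries
have magnitudes in $[n^{-3},n]$. Such matrices can be equilibrated exactly
\cite{SK67}, and have $\rho\le n^4$.

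\begin{theorem}\label{t-lower}
For each $p\in[1,\infty)$ there is $c_p>0$ such that, for all large $n$ and all
$\epsilon\le c_p$, a method that achieves $\err(|DAE|^p)\le\epsilon$ needs at
least
\[
c_p\min\{n/\log n,\ n^{\chi}\epsilon^{-2}\}
\]
products. A method that brings all row and column $\ell_\infty$-norms into
$[1/2,2]$ needs $\Omega(n/\log n)$ products.
\end{theorem}

\begin{proof}
Let $G$ have independent standard normal entries. We compare the input
$A=A_0+G$ with the inputs $A=A_0+R_i+G$, $i=1,\ldots,n$, for fixed matrices
$A_0$ and $R_i$ that satisfy
\[
\frac1n\sum_i\|R_ix\|_2^2\le\nu,\qquad\frac1n\sum_i\|R_i^Tx\|_2^2\le\nu
\]
for all unit vectors $x$. Let $P_0,P_1,\ldots,P_n$ be the distributions of the
random seed and the results of $T$ products under these inputs.

We bound their divergence by the usual Gaussian conditioning argument; see,
for example, \cite{SER18,WF26}. We may assume that the vectors multiplied by
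$A$ are orthonormal, and likewise for $A^T$. The new information in a product
$Ax$ is the orthogonal projection of $A$ onto the matrices $wx^T$ with $w$
orthogonal to the vectors already multiplied by $A^T$. This subspace is
determined by the past and is orthogonal to the earlier ones. Given the past,
the projection is therefore Gaussian with identity covariance, and its means
under $P_0$ and $P_i$ are at most $\|R_ix\|_2$ apart. Products with $A^T$ are
similar. The chain rule gives $(1/n)\sum_i{\rm KL}(P_0\|P_i)\le T\nu/2$.
By Pinsker's inequality,
\begin{equation}\label{e-test}
T\ge1/(4\nu)\quad\mbox{if some event $\mathcal E$ has }
P_0(\mathcal E)-P_i(\mathcal E)\ge1/4\mbox{ for all }i\ge1 .
\end{equation}

Let $p<\infty$. By increasing $\epsilon$ if necessary, we may assume that
$\epsilon^2\ge Cn^{\chi-1}\log n$ for a large constant $C$. Let
$\sigma\in(0,1]$ be a constant multiple of $\epsilon$, to be chosen below. We
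take
\[
\begin{array}{lll}
A_0=H,&R_i=\sigma e_ie_i^TH,&\mbox{if }p\le2,\\[2pt]
A_0=n^{1/p}I,&R_i=\sigma n^{1/p}e_ie_i^T,&\mbox{if }p>2,
\end{array}
\]
where $H$ is an $n\times n$ submatrix of a Hadamard matrix of order less than
$2n$. Since $\|H\|_2^2\le2n$, we can take $\nu=2\sigma^2n^{-\chi}$ in both
cases.

Under $P_0$, all row and column sums of $|A|^p$ have the same mean
$s=\Theta(n)$. Under $P_i$, row $i$ has mean at least $(1+c_1\sigma)s$ for a
constant $c_1>0$. This is because, for standard normal $g$ and $t\ge1$, the
derivative of $\Ex|t+g|^p$ is at least a positive constant times $t^{p-1}$.
The $\ell_p$-norm of a row or column is Lipschitz in $G$ with constant
$n^{\max\{0,1/p-1/2\}}$. By Gaussian concentration, with probability $1-o(1)$
each of these sums has relative deviation $O((n^{\chi-1}\log n)^{1/2})$ from
its mean, which is at most $\epsilon$. Also with probability $1-o(1)$, the
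entries of $A$ have magnitudes in $[n^{-3},n]$, and any two rows have $n/4$
columns in which both entries are at least $1/2$ in magnitude.

Suppose these events hold under $P_0$ and the method succeeds. We show that its
scaling is nearly constant. Put $x_i=sD_{ii}^p$ and $y_j=E_{jj}^p$, and let
$\mu_x=\min x/\max x$ and $\mu_y=\min y/\max y$. The column conditions say that
each $1/y_j$ is $1+O(\epsilon)$ times a weighted average of the $x_i$. Hence
$\mu_y\ge(1-O(\epsilon))\mu_x$. The row conditions say that
$1/x_i=(1+O(\epsilon))\pi_i^Ty$, where $\pi_i$ is row $i$ of $|A|^p$,
normalized to sum to one. Any two vectors $\pi_i$ and $\pi_k$ both dominate
$c_2\pi$, for some probability vector $\pi$ and a constant $c_2\in(0,1)$. With
$o=\pi^Ty/\max y\ge\mu_y$, we get
\[
\frac{\pi_k^Ty}{\pi_i^Ty}\ge\frac{c_2o+(1-c_2)\mu_y}{c_2o+1-c_2}
\ge\frac{\mu_y}{1-c_2(1-\mu_y)} .
\]
So $\mu_x\ge(1-O(\epsilon))\mu_y/(1-c_2(1-\mu_y))$. The two inequalities give
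$1-\mu_y=O(\epsilon)$. It follows that $x_iy_j\ge1-C_1\epsilon$ for all $i$ and
$j$, with a constant $C_1$.

Let $\mathcal E$ be the event that the output has this last property. We have
shown that $P_0(\mathcal E)\ge2/3-o(1)$. Under $P_i$, outside an event of
probability $o(1)$, an output in $\mathcal E$ gives row $i$ a load of at least
$(1-C_1\epsilon)(1+c_1\sigma)(1-\epsilon)$. This exceeds $1+\epsilon$ when
$\sigma/\epsilon$ is a large enough constant and $c_p$ is small. Hence
$P_i(\mathcal E)\le1/3+o(1)$, and (\ref{e-test}) gives
$T\ge n^\chi/(8\sigma^2)$.

For $p=\infty$ let $\lambda=10\sqrt{\log n}$, $A_0=\lambda\ones\ones^T$, and
$R_i=100\lambda e_ie_i^T$, so $\nu=O((\log n)/n)$. With probability $1-o(1)$,
all $|G_{ij}|\le\lambda/2$. Under $P_0$ a successful output then satisfies
\[
D_{ii}E_{\max}\ge1/(3\lambda),\qquad D_{\max}E_{jj}\ge1/(3\lambda),\qquad
D_{\max}E_{\max}\le4/\lambda,
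\]
where $D_{\max}$ and $E_{\max}$ are the largest diagonal entries. So
$D_{ii}E_{jj}\ge1/(36\lambda)$ for all $i$ and $j$. Under $P_i$ such an output
has $(DAE)_{ii}\ge100/36>2$, and fails. We apply (\ref{e-test}) once more.
\end{proof}

Since $n$ products reveal $A$, Theorems \ref{t-invariant} and \ref{t-lower}
determine the cost of equilibration for every $p\in[1,\infty]$, up to
logarithmic factors and the power of $\log\log\rho$.

\section{Applications}

\subsection{Scaling in first-order solvers}

If $DAE$ is equilibrated in the $\ell_1$-norm with error $\epsilon$, the Schur
test gives
\[
\|DAE\|_2\le(1+\epsilon)(\max_ir_i\max_jc_j)^{1/2}.
\]
Bounds of this kind are used to set step sizes in primal-dual methods
\cite{PC11}. Theorem \ref{t-main} shows that such a scaling has the same
matrix-free cost as an $\ell_2$-norm scaling, up to logarithmic factors, with
no access to $|A|$. In contrast, Theorem \ref{t-lower} rules out an efficient
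general matrix-free version of Ruiz's $\ell_\infty$-norm scaling.

\subsection{Entropic optimal transport}

Let $r$ and $c$ be positive probability vectors, and let
$A_{ij}=e^{-C_{ij}/\lambda}$ for costs $C_{ij}\in[0,1]$ and a temperature
$\lambda\in(0,1]$. Equilibrating $A$ with $p=1$ is the entropic transport
problem. In an exact solution with $\max_jE_{jj}=1$, the row conditions give
$r_i/n\le D_{ii}\le e^{1/\lambda}$, and the column conditions give
$E_{jj}\ge c_je^{-1/\lambda}/m$. So we can take $M=1/\lambda+\log N$.

Since $A$ is nonnegative, two products give the loads exactly.
Algorithm \ref{a-main} is then deterministic, and each step costs as much as a
Sinkhorn-Knopp iteration. It matches every marginal to relative error
$\epsilon$ in $O(\epsilon^{-2}S^3L^6)$ steps, which is polylogarithmic in $N$
and $1/\lambda$. The bounds for Sinkhorn-Knopp in \cite{AWR17,DGK18} are linear
in $1/\lambda$, and control the marginals in the $\ell_1$-norm.

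\section{Variants}

Theorem \ref{t-main} already allows prescribed row and column norms. It also
extends to two other variants considered in \cite{DB17}.

\paragraph{Symmetric matrices.}
If $A$ is symmetric and $r=c$, we use the same estimate for the loads of row
$i$ and column $i$. The analysis allows this, since it never requires the
entries of $\hat\ell$ to be independent. All iterates then have $u=v$, and the
output has $D=E$.

\paragraph{Block scalings.}
Suppose $D$ and $E$ must be constant on given blocks. We replace $X_q(z)$ by
its matrix of block sums, and prescribe one target for each block of rows and
each block of columns. Lemma \ref{l-contract} and Theorem \ref{t-transfer}
apply to this matrix, and adding the row or column estimates within a block
estimates its load. Doubling the exponent now takes a block sum $B_{ij}$ to a
value between $B_{ij}^2/(mn)$ and $B_{ij}^2$. We lower each entry of the
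initial $z$ by $(\log mn)/2$ and increase $L$ by $C_0\log mn$. In the proof of
Theorem \ref{t-main}, the upper bounds on $C$ are unchanged, and the lower
bound becomes $C_{ij}\ge\tau^2/(mn)^2\ge e^{-2L}$. The rest of the proof is the
same.

\begin{thebibliography}{CMTV17}
\small

\bibitem[AGM12]{AGM12}
K.~Ahn, S.~Guha, and A.~McGregor.
Analyzing graph structure via linear measurements. In \emph{SODA}, 2012.

\bibitem[AKO11]{AKO11}
A.~Andoni, R.~Krauthgamer, and K.~Onak.
Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.

\bibitem[AL21]{AL21}
A.~Auza and T.~Lee.
On the query complexity of connectivity with global queries. arXiv preprint, 2021.

\bibitem[All18]{All18}
Z.~Allen-Zhu.
How to make the gradients small stochastically: Even faster convex and
nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem[AWR17]{AWR17}
J.~Altschuler, J.~Weed, and P.~Rigollet.
Near-linear time approximation algorithms for optimal transport via Sinkhorn
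iteration. In \emph{NeurIPS}, 2017.

\bibitem[AZM18]{AZM18}
S.~Agrawal, M.~Zadimoghaddam, and V.~Mirrokni.
Proportional allocation: Simple, distributed, and diverse matching with high
entropy. In \emph{ICML}, 2018.

\bibitem[BJKS04]{BJKS04}
Z.~Bar-Yossef, T.~Jayram, R.~Kumar, and D.~Sivakumar.
An information statistics approach to data stream and communication
complexity. \emph{J. Comput. Syst. Sci.}, 68, 2004.

\bibitem[BM11]{BM11}
A.~Bradley and W.~Murray.
Matrix-free approximate equilibration. arXiv:1110.2805, 2011.

\bibitem[CCF04]{CCF04}
M.~Charikar, K.~Chen, and M.~Farach-Colton.
Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 312, 2004.

\bibitem[CKL+22]{CKL22}
L.~Chen, R.~Kyng, Y.~Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva.
Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.

\bibitem[CMTV17]{CMTV17}
M.~Cohen, A.~Madry, D.~Tsipras, and A.~Vladu.
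Matrix scaling and balancing via box constrained Newton's method and interior
point methods. In \emph{FOCS}, 2017.

\bibitem[DB17]{DB17}
S.~Diamond and S.~Boyd.
Stochastic matrix-free equilibration.
\emph{J. Optim. Theory Appl.}, 172, 2017. arXiv:1602.06621.

\bibitem[DEM26]{DEM26}
M.~Derezi\'nski, E.~Epperly, and R.~Meyer.
The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem[DGK18]{DGK18}
P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin.
Computational optimal transport: Complexity by accelerated gradient descent is
better than by Sinkhorn's algorithm. In \emph{ICML}, 2018.

\bibitem[Gan15]{Gan15}
S.~Ganguly.
Taylor polynomial estimator for estimating frequency moments.
In \emph{ICALP}, 2015.

\bibitem[Ind06]{Ind06}
P.~Indyk.
Stable distributions, pseudorandom generators, embeddings, and data stream
computation. \emph{J. ACM}, 53, 2006.

\bibitem[IW05]{IW05}
P.~Indyk and D.~Woodruff.
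Optimal approximations of the frequency moments of data streams.
In \emph{STOC}, 2005.

\bibitem[KY94]{KY94}
J.~Kosowsky and A.~Yuille.
The invisible hand algorithm: Solving the assignment problem with statistical
physics. \emph{Neural Networks}, 7, 1994.

\bibitem[Li08]{Li08}
P.~Li.
Estimators and tail bounds for dimension reduction in $\ell_\alpha$
($0<\alpha\le2$) using stable random projections. In \emph{SODA}, 2008.

\bibitem[LSW00]{LSW00}
N.~Linial, A.~Samorodnitsky, and A.~Wigderson.
A deterministic strongly polynomial algorithm for matrix scaling and
approximate permanents. \emph{Combinatorica}, 20, 2000.

\bibitem[PC11]{PC11}
T.~Pock and A.~Chambolle.
Diagonal preconditioning for first order primal-dual algorithms in convex
optimization. In \emph{ICCV}, 2011.

\bibitem[Rio09]{Rio09}
E.~Rio.
Moment inequalities for sums of dependent random variables under projective
conditions. \emph{J. Theoret. Probab.}, 22, 2009.

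\bibitem[Rui01]{Rui01}
D.~Ruiz.
A scaling algorithm to equilibrate both rows and columns norms in matrices.
Technical report, Rutherford Appleton Laboratory, 2001.

\bibitem[Sch19]{Sch19}
B.~Schmitzer.
Stabilized sparse scaling algorithms for entropy regularized transport
problems. \emph{SIAM J. Sci. Comput.}, 41, 2019.

\bibitem[SER18]{SER18}
M.~Simchowitz, A.~El Alaoui, and B.~Recht.
Tight query complexity lower bounds for PCA via finite sample deformed Wigner
law. In \emph{STOC}, 2018.

\bibitem[SK67]{SK67}
R.~Sinkhorn and P.~Knopp.
Concerning nonnegative matrices and doubly stochastic matrices.
\emph{Pacific J. Math.}, 21, 1967.

\bibitem[SWYZ21]{SWYZ21}
X.~Sun, D.~Woodruff, G.~Yang, and J.~Zhang.
Querying a matrix through matrix-vector products.
\emph{ACM Trans. Algorithms}, 17, 2021.

\bibitem[WF26]{WF26}
W.~Wu and C.~Fang.
Randomized matvec lower bounds for simplex-based matrix games.
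arXiv:2610.02095, 2026.

\end{thebibliography}

\end{document}
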